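# Multi-Task Learning under Arbitrary Sparsity Pattern Heterogeneity: Minimax and Coding Perspectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $K$ sparse linear regressions whose supports are related and whose nonzero values are unrestricted. Any assumption of this kind specifies a family $\mathcal F$ of allowed sparsity patterns. We show that, for every family, the minimax prediction risk on a logarithmic scale is $2\log|\mathcal F|$. The error is an arbitrarily small fraction of this value plus a term proportional to the number of nonzero coefficients. The result covers correlated Gaussian designs and needs only $O(s)$ observations per task, where $s$ is the sparsity. We also prove a converse to the minimum description length principle: the worst-case risks of any estimator, indexed by pattern, satisfy Kraft's inequality. Every multi-task method is therefore matched, pattern by pattern, by best subset selection with a penalty on the supports alone. Finally, we find the risk for tasks of unequal quality, and show that even identical coefficient values across tasks leave the leading term unchanged for large families and isotropic designs.

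## 1 Introduction

In Multi-Task Learning (MTL), task $k\in[K]$ supplies a design $\mathbb X_k\in\mathbb R^{n_k\times p}$ and an outcome $y_k$, and has an $s$-sparse coefficient vector $\beta_k$. Behdin, Loewinger, Kishida, Parmigiani and Mazumder (2022) argue that tasks should be able to borrow strength through their *supports* even when their coefficient *values* are unrelated. They add the "Zbar" penalty $\sum_k\|z_k-\bar z\|_2^2$ to best subset selection, where $z_k$ is the support indicator of task $k$ and $\bar z$ is the average indicator. The method performs well empirically. Their prediction bound, however, has the same order as that of $K$ separate regressions.

This raises two questions. How much is an assumption on the supports worth? Is a penalty on the supports the best way to use it?

We answer both for all such assumptions at once. The supports may be nearly equal, clustered, slowly varying along a graph, or related in any other way. If $\mathcal F$ is the set of allowed patterns, the minimax value of

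$$\mathbb E\sum_{k=1}^K n_k\log\frac{\text{test mean squared error of task }k}{\text{noise variance of task }k}$$

is $(2+o(1))\log|\mathcal F|$. This holds for well-conditioned Gaussian designs whenever $\min_k n_k\gg s$ and $\log|\mathcal F|\gg Ks$. The way in which the patterns overlap plays no role.

### 1.1 Best Subset Selection

Penalizing a model by its code length gives a risk bound proportional to its dimension plus that code length (Barron and Cover, 1991; Birgé and Massart, 2001). Belitser and Nurushev (2019) and Zhang, Liu and Yang (2026) develop general frameworks of this type. Matching lower bounds are usually proved one structure at a time. The closest general result we know is that of Abramovich and Grinshtein (2013), whose bounds for an arbitrary collection of models agree up to a logarithmic factor under nearly orthogonal designs.

For a single task with unstructured sparsity, the sharp risk $2\sigma^2s\log(p/s)/n$ is known for orthogonal designs (Donoho et al., 1992). It is also known for isotropic Gaussian designs with $n\gg s\log(p/s)$ (Su and Candès, 2016; Guo et al., 2024). For smaller $n$, Verzelen (2012) shows that the risk grows like $\exp\{Cs\log(p/s)/n\}$, with $C$ undetermined.

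### 1.2 Multi-task Learning

Minimax rates are known for a common support (Lounici et al., 2011) and for doubly sparse matrices (Li, Zhang and Yin, 2022). Jalali, Ravikumar and Sanghavi (2011) analyze a convex method for partly shared supports, and Li and Li (2026) study pairwise fusion of coefficients. Each of these works treats a particular form of similarity. We are not aware of an earlier determination of the minimax prediction risk for a general family of patterns.

### 1.3 Outline of the approach and contributions

The lower bound uses the freedom in the coefficient values. We read a random pattern one coordinate at a time, and give each active coordinate a signal whose information equals the conditional surprise of its being active. These values turn *any* distribution on patterns into a code that nearly achieves the capacity of the regression channel. With slightly fewer observations, no estimator can then do much better than estimating zero.

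This argument draws on three earlier ideas. Barvinok and Samorodnitsky (2007), following Talagrand (1994), showed by a coordinatewise induction that the maximum of random weights with exponential tails over any set family tracks its log-cardinality. Geometrically decreasing powers with successive decoding come from sparse superposition codes (Joseph and Barron, 2014). Deducing failure of estimation from saturation of capacity is the area argument of coding theory; see Bustin and Shamai (2013), and Reeves, Xu and Zadik (2019) for regression.

For the upper bound, we charge a candidate pattern according to the probability that a random pattern *contains* it. Each addition to a model must then pay its own conditional code length, which makes overfitting negligible.

The contributions are as follows. **(1)** We determine the minimax risk of every pattern family, including at sample sizes far below $s\log(p/s)$ (Theorems 1–3). **(2)** We show that support penalties match the pattern-wise risks of any estimator (Theorem 4). **(3)** We give an explicit estimator attaining the sharp constant at every level of Zbar heterogeneity (Corollary 1). **(4)** We treat tasks of unequal quality (Theorem 5) and tasks with identical values (Theorem 6).

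## 2 Methods

**Notation:** Fix $K\ge1$ and $1\le s\le p$. A *pattern* is a tuple $Z=(Z_1,\dots,Z_K)$ of subsets of $[p]$ of size at most $s$, with indicator vectors $z_k$. The set of all patterns is $\mathcal Z$, and inclusion is understood task by task. We write $\Theta(Z)$ for the matrices $B=[\beta_1,\dots,\beta_K]$ with $\operatorname{supp}(\beta_k)\subseteq Z_k$, and $\Theta(\mathcal F)=\bigcup_{Z\in\mathcal F}\Theta(Z)$. Entropy $H$ and mutual information $I$ are in nats. Constants $C$ are absolute, constants $C_\varepsilon$ depend only on $\varepsilon$, and both may change between occurrences.

### 2.1 Proposed Estimators

**Definition 1.** A function $L:\mathcal Z\to[0,\infty]$, not identically infinite, is a *hereditary code* if

$$\sum_{T\in\mathcal Z:\,T\supseteq U}e^{-L(T)}\le e^{4Ks}\,e^{-L(U)}\qquad\text{for all }U\in\mathcal Z. \tag{1}$$

Given a hereditary code and $\varepsilon\in(0,1]$, we define

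$$(\hat T,\hat B)\in\operatorname*{arg\,min}_{T\in\mathcal Z,\ B\in\Theta(T)}\ \sum_{k=1}^K n_k\log\|y_k-\mathbb X_k\beta_k\|_2^2+2(1+\varepsilon)L(T). \tag{2}$$

This estimator uses neither the noise levels nor the covariance matrices. We need two codes, both verified in Section A.3.

The *inclusion code* of a distribution $\pi$ on $\mathcal Z$ is

$$L_\pi(T)=-\log\pi\{Z:Z\supseteq T\}.$$

It satisfies $L_\pi(Z)\le-\log\pi(Z)$.

The *center code* is

$$L_{\rm ctr}(T)=\log(p/s)\min_{A\subseteq[p],\,|A|\le s}\Big\{|A|+\sum_{k=1}^K|T_k\setminus A|\Big\}.$$

Like Zbar, it pulls the supports toward a shared center. With the indicator of $A$ as an extra binary variable, (2) becomes a mixed-integer nonlinear program.

## 3 Statistical Theory

**Model Setup:** The rows of $\mathbb X_k$ are independent $\mathcal N(0,\Sigma^{(k)})$, with $\Sigma^{(k)}$ positive definite. We observe $y_k=\mathbb X_k\beta_k+\xi_k$, where $B\in\Theta(\mathcal Z)$ and $\xi_k\sim\mathcal N(0,\sigma_k^2I)$ is independent of $\mathbb X_k$. With $\|b\|_k^2=b^\top\Sigma^{(k)}b$, the loss is

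$$\ell(\hat B,B)=\sum_{k=1}^K\ell_k,\qquad \ell_k=n_k\log\Big(1+\frac{\|\hat\beta_k-\beta_k\|_k^2}{\sigma_k^2}\Big).$$

For small errors, $\ell_k$ is the usual standardized squared prediction error. Corollary 2 makes this precise.

**Assumption.** Throughout, $\varepsilon\in(0,1]$ is arbitrary and the following hold.

1. The tasks' data are independent given $B$.
2. For all $k$, $\|\Sigma^{(k)}\|_{\rm op}\le1$, and $\lambda_{\min}(\Sigma^{(k)}_{S,S})\ge1/\kappa$ whenever $|S|\le2s$.
3. We have $\min_kn_k\ge C_\varepsilon s$ for a sufficiently large $C_\varepsilon$.

Assumption 2 is the eigenvalue condition of Behdin et al. (2022). All remainders are multiples of

$$\Omega=Ks\log(2\kappa).$$

### 3.1 A General Prediction Bound

**Theorem 1.** *For every hereditary code $L$ and every $B\in\Theta(\mathcal Z)$, the estimator (2) satisfies*

$$\mathbb E\,\ell(\hat B,B)\le(1+3\varepsilon)\min_{T\in\mathcal Z,\ B'\in\Theta(T)}\big\{\ell(B',B)+2L(T)\big\}+C_\varepsilon\Omega .$$

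The pattern $T$ need not contain the true supports, so the bound also covers a misspecified relationship between the tasks. The sample sizes may be too small for any design to satisfy a restricted isometry property.

### 3.2 A Matching Lower Bound

For a distribution $\mu$ on $\mathcal Z$, let $\iota_k(Z)=-\log\mu(Z_k\mid Z_1,\dots,Z_{k-1})$. Then $\sum_k\iota_k(Z)=-\log\mu(Z)$.

**Theorem 2.** *For every $\mu$ there is a joint law of $(Z,B)$, with $Z\sim\mu$ and $B\in\Theta(Z)$, under which every estimator satisfies*

$$\sum_{k=1}^K\mathbb E\big(2\iota_k(Z)-\ell_k\big)_+\le\varepsilon H(\mu)+C_\varepsilon\Omega .$$

*In particular, $\mathbb E\,\ell\ge(2-\varepsilon)H(\mu)-C_\varepsilon\Omega$. The estimator may know this joint law and all $\Sigma^{(k)},\sigma_k$.*

Thus each task can be made to pay twice the surprise of its support given the earlier supports. Define

$$R(\mathcal F)=\inf_{\hat B}\sup_{B\in\Theta(\mathcal F)}\mathbb E\,\ell(\hat B,B).$$

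**Theorem 3.** *For every nonempty $\mathcal F\subseteq\mathcal Z$,*

$$\big|R(\mathcal F)-2\log|\mathcal F|\big|\le\varepsilon\log|\mathcal F|+C_\varepsilon\Omega .$$

*If some pattern in $\mathcal F$ has $s$ features in every task, then also $R(\mathcal F)\ge Ks/2$. In that case $R(\mathcal F)\asymp Ks+\log|\mathcal F|$ for bounded $\kappa$.*

Consequently, $R(\mathcal F)\sim2\log|\mathcal F|$ along any sequence with $\min_kn_k/s\to\infty$ and $\log|\mathcal F|/\Omega\to\infty$. For equal sample sizes, not knowing the pattern inflates the geometric mean of the test errors by $|\mathcal F|^{(2+o(1))/(nK)}$. The case $K=1$ covers every structured sparsity model.

**Remark 1.** Packing supports at a constant relative Hamming distance cannot give this result. Let $K=1$, and let $\mathcal F$ choose one feature from each of $s$ blocks, where block $i$ has size $\lceil e^{\Lambda/i}\rceil$ and $\Lambda\ge s$. Then $\log|\mathcal F|\ge\Lambda\log s$. Supports that pairwise differ in more than half of the blocks are determined by their choices in the smaller half. There are therefore only $e^{O(\Lambda)}$ of them.

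We next specialize to Zbar. For $h\in\{0,\dots,s\}$, put

$$\mathcal F_h=\Big\{Z\in\mathcal Z:\sum_k\|z_k-\bar z\|_2^2\le(K-1)h\Big\},\qquad \Lambda_h=\big(s+(K-1)h\big)\log(p/s).$$

The radius $(K-1)h$ is attained by the regular supports of Behdin et al. (2022) with $h$ private features per task.

**Corollary 1.** *Let $\hat B$ be the estimator (2) with $L=L_{\rm ctr}$. For every $h$,*

$$(2-\varepsilon)\Lambda_h-C_\varepsilon\Omega\le R(\mathcal F_h)\le\sup_{B\in\Theta(\mathcal F_h)}\mathbb E\,\ell(\hat B,B)\le(2+6\varepsilon)\Lambda_h+C_\varepsilon\Omega .$$

The estimator does not depend on $h$. Separate regressions have leading term $2Ks\log(p/s)$.

**Remark 2.** Independence is necessary for this gain. Suppose the tasks share $n,\Sigma,\sigma$ and may be exact copies of each other, as the assumptions of Behdin et al. (2022) allow. Each $\hat\beta_k$ is then a single-task estimator. Theorem 2 with one task gives risk at least $(2-\varepsilon)Ks\log(p/s)-C_\varepsilon\Omega$, even for a common support.

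### 3.3 Completeness of Support Penalties

A method can favor some patterns at the expense of others. The next theorem identifies all such trade-offs.

**Theorem 4.** *Let $\tilde B$ be any estimator, and let $r(Z)=\sup_{B\in\Theta(Z)}\mathbb E\,\ell(\tilde B,B)$. Then*

$$\sum_{Z\in\mathcal Z}\exp\Big(-\frac{r(Z)}{2-\varepsilon}\Big)\le e^{C_\varepsilon\Omega}. \tag{3}$$

*Conversely, for any $r:\mathcal Z\to[0,\infty]$ satisfying (3), some estimator of the form (2) has*

$$\sup_{B\in\Theta(Z)}\mathbb E\,\ell(\hat B,B)\le(1+7\varepsilon)\,r(Z)+C_\varepsilon\Omega\qquad\text{for all }Z\in\mathcal Z.$$

Inequality (3) is Kraft's inequality, so achievable risk functions are twice code lengths, up to the stated errors. The estimator $\tilde B$ may be a group Lasso, a Bayes rule, or a method that shrinks values together. In each case, one penalty on the binary support variables matches its worst-case risk on all patterns simultaneously.

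### 3.4 Unequal Tasks and Shared Values

Order the tasks by weights $a_1\ge\dots\ge a_K>0$. Set $W_K=0$ and define recursively

$$W_{k-1}(Z_{<k})=a_k\log\sum_{Z_k}\exp\big\{W_k(Z_{\le k})/a_k\big\}.$$

The sum is over those $Z_k$ for which $Z_{\le k}$ extends to a member of $\mathcal F$. Write $W_a(\mathcal F)=W_0$. With unit weights this is $\log|\mathcal F|$.

**Theorem 5.** *For every nonempty $\mathcal F\subseteq\mathcal Z$,*

$$\Big|\inf_{\hat B}\sup_{B\in\Theta(\mathcal F)}\mathbb E\sum_ka_k\ell_k-2W_a(\mathcal F)\Big|\le a_1\big(\varepsilon\log|\mathcal F|+C_\varepsilon\Omega\big).$$

**Corollary 2.** *Suppose $\min_kn_k\ge C_\varepsilon s\log(ep/s)$, and take $a_k=\sigma_k^2/n_k$. Then Theorem 5 holds with $\sum_ka_k\ell_k$ replaced by the squared prediction error $\sum_k\|\hat\beta_k-\beta_k\|_k^2$.*

For example, take a common support with $K\log(2\kappa)\ll\log(p/s)$. The minimax squared prediction error is then $(2+o(1))\,s\log(p/s)\max_k\sigma_k^2/n_k$.

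Behdin et al. (2022) also compare sharing supports with sharing values. We consider the strongest form of the latter, in which each feature has the same coefficient in every task that uses it.

**Theorem 6.** *Suppose $\Sigma^{(k)}=I$ for all $k$. For every nonempty $\mathcal F$, the minimax risk for $\ell$ over*

$$\{B:\beta_{k,j}=\theta_jz_{k,j},\ \theta\in\mathbb R^p,\ Z\in\mathcal F\}$$

*is at least $(2-\varepsilon)\log|\mathcal F|-C_\varepsilon Ks\log(2K)$.*

When $\log|\mathcal F|\gg Ks\log(2K)$, knowing that the values agree therefore does not improve even the leading constant.

## 4 Discussion

For minimax prediction, an assumption on the supports is measured by the number of patterns it allows, and a penalty on the supports suffices to exploit it. This gives a decision-theoretic basis for the modeling approach of Behdin et al. (2022).

The results have three limitations. They concern independent Gaussian linear models. They do not identify the constant when $\log|\mathcal F|=O(\Omega)$. Finally, we make no claim that (2) can be solved in polynomial time.

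## A Proofs of Main Results

Except in Section A.5, we rescale each task so that $\sigma_k=1$. This changes the objective in (2) by a constant.

### A.1 Proof of Theorem 1

The first two lemmas concern one task, so we drop the index $k$. For $T\subseteq[p]$, let $P_T$ project onto the span of $\mathbb X_T$, let $\mathrm{RSS}(T)=\|P_T^\perp y\|^2$, and let $\hat\beta_T$ be the least squares fit on $T$. The variance of a response given the covariates in $T$ is

$$v(T)=1+\min_{\operatorname{supp}(b)\subseteq T}\|\beta-b\|_\Sigma^2 .$$

Define

$$V(T)=\frac n2\log v(T),\qquad \hat V(T)=\frac n2\log\frac{\mathrm{RSS}(T)}{\|\xi\|^2},\qquad \Phi(T)=\frac n2\log\frac{1+\|\hat\beta_T-\beta\|_\Sigma^2}{v(T)}\ge0.$$

**Lemma A.1.** *Let $0<\eta\le1/2$ and $n\ge4s/\eta^2$. Fix $U\subseteq T$ with $|T|\le s+1$. Put $D=V(U)-V(T)$ and $\hat D=\hat V(U)-\hat V(T)$. Then:*

*(a) $\log\mathbb Ee^{(1-\eta)\hat D}\le C_\eta(D+|T\setminus U|)$.*

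*(b) $\mathbb E(D-(1-\eta)\hat D)_+\le2\eta D+16/\eta$.*

*(c) $\mathbb E\hat V(T)\le V(T)$, and $\log\mathbb E\exp\{\frac{\eta}{64}[(1-\eta)V(T)-\hat V(T)]\}\le Cs$.*

*(d) $\log\mathbb Ee^{\Phi(T)/2}\le Cs$.*

*Proof.* We use two elementary bounds. First, for independent chi-squares and $0\le r<\nu/2$,

$$\mathbb E(1+\chi_t^2/\chi_\nu^2)^r\le\mathbb E(1+\chi_{2t}^2/\chi_\nu^2)^r=\prod_{i=0}^{t-1}\frac{\nu/2+i}{\nu/2+i-r}\le(1-2r/\nu)^{-t}. \tag{A.1}$$

Second, let $(a_i,b_i)_{i\le\nu}$ be independent bivariate normal pairs with standard marginals and correlation $e^{-D/n}$, where $\nu\ge n/2$. Then for $u>0$,

$$\mathbb P\Big(\frac n2\log\frac{\|b\|^2}{\|a\|^2}\ge\eta D+u\Big)\le e^{-\eta u/16}. \tag{A.2}$$

This is trivial for $D=0$. Otherwise set $x=2(\eta D+u)/n$ and $\rho^2=1-e^{-2D/n}\le\min(1,x/\eta)$. Chernoff's bound for $\|b\|^2-e^x\|a\|^2$, with $h=(1-e^{-x})/(4\rho^2)$, bounds the probability by

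$$\big[1+2h(e^x-1)-4h^2e^x\rho^2\big]^{-\nu/2}=\big[1+\sinh^2(x/2)/\rho^2\big]^{-\nu/2}.$$

For $x\le4$, the last bracket is at least $1+\eta x/4\ge e^{\eta x/8}$. For $x>4$, it is at least $\cosh^2(x/2)\ge e^{x/2}$. Since $\nu x\ge u$, (A.2) follows.

(a) Assume $t=|T\setminus U|\ge1$. Put $\nu=n-|U|$ and $\theta^2=v(U)/v(T)-1$. We can write

$$y/\sqrt{v(T)}=\mathbb X_Uc+\theta f+b,$$

where $f$ and $b$ are standard Gaussian vectors, $f$ is a linear combination of the columns of $\mathbb X_T$ independent of $\mathbb X_U$, and $b$ is independent of $\mathbb X_T$. The variables

$$Q=\|P_T^\perp b\|^2,\qquad G=\|(P_T-P_U)b\|^2,\qquad F=\|P_U^\perp f\|^2$$

are independent chi-squares with $\nu-t$, $t$ and $\nu$ degrees of freedom. Moreover,

$$\frac{\mathrm{RSS}(U)}{\mathrm{RSS}(T)}\le\frac{Q+(1+\eta)G+2\theta^2F/\eta}{Q}\le\Big(1+\frac GQ\Big)^{1+\eta}\Big(1+\frac{2\theta^2}{\eta}\frac{F}{Q+G}\Big).$$

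The two factors are independent, because $G/Q$ is independent of $Q+G$. Take moments of order $r=(1-\eta)n/2\ge1$. Since $\nu-t\ge(1-\eta^2/2)n$, (A.1) bounds the moment of the first factor by $(2/\eta^2)^t$.

The Gamma moment formula gives $\|\chi_\nu^2\|_{L^r}\le\nu+2r$ and $\|1/\chi_\nu^2\|_{L^r}\le1/(\nu-2r)$. Hence $\|F/(Q+G)\|_{L^r}\le4/\eta$. By Minkowski's inequality, the moment of the second factor is at most $(1+8\theta^2/\eta^2)^r\le e^{8D/\eta^2}$.

(b) Let $a$ and $b$ be the standardized population residuals of $y$ on $U$ and on $T$. They are jointly independent of $\mathbb X_U$, and their entries have correlation $e^{-D/n}$. As $\|P_T^\perp b\|\le\|P_U^\perp b\|$,

$$\hat D\ge D-\frac n2\log\frac{\|P_U^\perp b\|^2}{\|P_U^\perp a\|^2}.$$

Applying (A.2) conditionally on $\mathbb X_U$ gives $\mathbb E((1-\eta)D-\hat D)_+\le16/\eta$. Now use $D-(1-\eta)\hat D\le2\eta D+(1-\eta)[(1-\eta)D-\hat D]$.

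(c) The first claim holds because $\mathrm{RSS}(T)\sim v(T)\chi^2_{n-|T|}$. With $b$ as above,

$$V(T)-\hat V(T)=\frac n2\log\frac{\|P_T^\perp\xi\|^2}{\|P_T^\perp b\|^2}+\frac n2\log\frac{\|\xi\|^2}{\|P_T^\perp\xi\|^2}.$$

Apply (A.2), with $V(T)$ in place of $D$, to the first term and (A.1) to the second. The Cauchy–Schwarz inequality gives the second claim.

(d) By Hotelling's distributional identity,

$$\big(1+\|\hat\beta_T-\beta\|_\Sigma^2\big)/v(T)\ \sim\ 1+\chi^2_{|T|}/\chi^2_{n-|T|+1}, \tag{A.3}$$

with independent chi-squares. Apply (A.1) with $r=n/4$. ∎

The next lemma shows that the predictive part of any model belongs to a short deterministic list.

**Lemma A.2.** *Let $\beta$ be $s$-sparse and $0<\gamma<1$. There is a deterministic map $T\mapsto T^\circ\subseteq T$, on sets of size at most $s$, such that $V(T^\circ)\le(1+\gamma)V(T)$. It takes at most $\exp\{Cs\log(2\kappa/\gamma)\}$ values.*

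*Proof.* Write $d=v-1$ and $S=\operatorname{supp}(\beta)$. Start from $U_0=T\cap S$. By Assumption 2,

$$d(U_0)\le\|\beta_{S\setminus T}\|_2^2\le\kappa\,d(T).$$

Given $U_i$, let $b_i$ be the best approximation to $\beta$ supported on $U_i$, and put $g=\Sigma(\beta-b_i)$. Then $\|g\|_2^2\le d(U_i)\le\kappa\,d(T)$. Let $N_i$ index the $M=\lceil2\kappa^2s/\gamma\rceil$ largest entries of $|g|$, with a fixed rule for ties, or all entries if $M\ge p$. Set $U_{i+1}=U_i\cup(T\cap N_i)$.

The gaps $e_i=d(U_i)-d(T)$ satisfy $e_i-e_{i+1}\ge\|g_{T\cap N_i}\|_2^2$, since $\|\Sigma\|_{\rm op}\le1$. Therefore

$$e_i=g_T^\top\Sigma_{T,T}^{-1}g_T\le\kappa\|g_{T\cap N_i}\|_2^2+\frac{\kappa s}{M}\|g\|_2^2\le\kappa(e_i-e_{i+1})+\frac\gamma2d(T).$$

While $e_i>\gamma d(T)$, the gap falls by more than $\gamma d(T)/(2\kappa)$ in each round. Since $e_0\le\kappa d(T)$, we have $e_R\le\gamma d(T)$ for $R=\lceil2\kappa^2/\gamma\rceil$. Put $T^\circ=U_R$. Concavity of $\log(1+x)$ gives $V(T^\circ)\le(1+\gamma)V(T)$.

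The ranked list $N_i$ depends on $T$ only through $U_i$. So $T^\circ$ is determined by $T\cap S$ and by the round and rank of each of the at most $s$ added features. There are at most $2^s(eRM/s)^s$ possibilities. ∎

**Proof of Theorem 1.** Extend $V,\hat V,\Phi$ to patterns by summing over tasks, and apply Lemma A.2 in each task. Put

$$G(T)=\hat V(T)+(1+\varepsilon)L(T),\qquad \Delta(T)=L(T)-L(T^\circ),\qquad \Omega_\gamma=Ks\log(2\kappa/\gamma).$$

The pattern selected by (2) minimizes $G$. We consider only patterns with $L(T)<\infty$, for which (1) gives $L(T^\circ)<\infty$. Grouping them by $T^\circ$ and using (1) yields $\sum_Te^{-\Delta(T)}\le e^{C\Omega_\gamma}$.

For now, let $\hat T$ be *any* random pattern with finite code length, and let $\hat B$ be the least squares fit on it. If variables $\phi_T$ satisfy $\log\mathbb Ee^{\phi_T}\le b$ for each fixed $T$, Jensen's inequality gives

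$$\mathbb E[\phi_{\hat T}-\Delta(\hat T)]\le\log\sum_T\mathbb Ee^{\phi_T-\Delta(T)}\le b+C\Omega_\gamma .$$

Take $\eta=\varepsilon/4$. By independence, the log-moment bounds in Lemma A.1(a), (c) and (d) add over tasks. Since $V(T^\circ)-V(T)\le\gamma V(T)$, we obtain

$$\begin{aligned}(1-\eta)\,\mathbb E[\hat V(\hat T^\circ)-\hat V(\hat T)]&\le\mathbb E\Delta(\hat T)+C_\varepsilon\gamma\,\mathbb EV(\hat T)+C_\varepsilon\Omega_\gamma,\\(1-\eta)\,\mathbb EV(\hat T)&\le\mathbb E\hat V(\hat T)+(64/\eta)\,\mathbb E\Delta(\hat T)+C_\varepsilon\Omega_\gamma,\\\mathbb E\Phi(\hat T)&\le2\,\mathbb E\Delta(\hat T)+C\Omega_\gamma.\end{aligned}$$

Let $J=\mathbb E[G(\hat T)-G(\hat T^\circ)]$. The expectation on the left of the first line equals $(1+\varepsilon)\mathbb E\Delta(\hat T)-J$. Because $(1-\eta)(1+\varepsilon)\ge1+\varepsilon/2$, that line gives

$$\mathbb E\Delta(\hat T)\le c_1J+C_\varepsilon\gamma\,\mathbb EV(\hat T)+C_\varepsilon\Omega_\gamma$$

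for a fixed $c_1=c_1(\varepsilon)>0$. Substitute this into the other two lines and add them. Choose $\gamma=\gamma(\varepsilon)$ so that the coefficient of $\mathbb EV(\hat T)$ on the right is at most $\eta$. Since $V(\hat T)+\Phi(\hat T)=\ell(\hat B,B)/2$, we get

$$(1-\varepsilon/2)\,\tfrac12\mathbb E\,\ell(\hat B,B)\le\mathbb E\hat V(\hat T)+c_2J+C_\varepsilon\Omega \tag{A.4}$$

for a fixed $c_2=c_2(\varepsilon)>0$.

Now let $\hat T$ minimize $G$. Then $J\le0$, and for every fixed $T$,

$$\mathbb E\hat V(\hat T)\le\mathbb EG(T)\le V(T)+(1+\varepsilon)L(T).$$

Finally, $2V(T)=\min_{B'\in\Theta(T)}\ell(B',B)$ and $(1+\varepsilon)/(1-\varepsilon/2)\le1+3\varepsilon$. ∎

### A.2 Proof of Theorem 2

We first construct the coefficient values for one task.

**Lemma A.3.** *Let $0<\eta\le1/2$, and consider a task with $m\ge4s/\eta^2$ observations. Let $S\sim\nu$ be a random set of size at most $s$. There is a finitely valued random vector $\beta$, supported in $S$, such that*

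$$\frac m2\log(1+\|\beta\|_\Sigma^2)\le-\log\nu(S),\qquad H(S\mid\mathbb X,y)\le4\eta H(\nu)+C_\eta s\log(2\kappa).$$

*Proof.* Let $S_j=S\cap[j-1]$ and $q_j=\mathbb P(j\in S\mid S_j)$. For $j\in S$, put $w_j=-\log q_j$. Then

$$\sum_{j\in S}w_j\le-\log\nu(S),\qquad\mathbb E\sum_{j=1}^pq_j\le s.$$

Apply Gram–Schmidt in the $\Sigma$ inner product to the coordinate vectors indexed by $S$, in increasing order. Call the resulting orthonormal vectors $u_j$. With independent uniform signs $\omega_j$, define

$$\tau_j=\exp\Big(\frac2m\sum_{i\in S,\ i\ge j}w_i\Big),\qquad\beta=\sum_{j\in S}\omega_j\sqrt{\tau_j-\tau_{j+1}}\;u_j .$$

Then $v(S_j)=\tau_j$ for all $j\le p+1$. Taking $j=1$ gives the first claim.

Let $D_j,\hat D_j$ be the quantities in Lemma A.1 for $S_j\subseteq S_j\cup\{j\}$. For $j\in S$ we have $D_j=w_j$. For $j\notin S$ we have $D_j=-\frac m2\log(1-\rho_j^2)$, where $\rho_j$ is the partial correlation of covariate $j$ with the response given the covariates in $S_j$. The conditional variance of covariate $j$ is at least $1/\kappa$, so

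$$\rho_j^2\le\frac{\kappa}{\tau_j}\Big(\sum_{i\in S,\ i>j}\omega_i\sqrt{\tau_i-\tau_{i+1}}\,(\Sigma u_i)_j\Big)^2 .$$

Average over the signs. Using $\tau_j\ge\tau_i$ for $j<i$ and $\|\Sigma u_i\|_2\le1$, we get

$$\mathbb E\sum_{j\notin S}m\rho_j^2\le\kappa m\,\mathbb E\sum_{i\in S}\Big(1-\frac{\tau_{i+1}}{\tau_i}\Big)\le2\kappa\,\mathbb E\sum_{i\in S}w_i\le2\kappa H(\nu).$$

Call $j\notin S$ *exceptional* if $m\rho_j^2>1$. The expected number of exceptional indices is at most $2\kappa H(\nu)$. All other $j\notin S$ have $D_j\le1$.

Predict the event $j\in S$ with odds

$$t_j=\min\big\{\eta/\kappa,\ q_je^{(1-\eta)\hat D_j}\big\}.$$

These odds depend only on $(S_j,\mathbb X,y)$. The chain rule, and the bound of entropy by cross-entropy, give

$$H(S\mid\mathbb X,y)\le\mathbb E\sum_{j=1}^p\log(1+t_j)+\mathbb E\sum_{j\in S}\log(1/t_j).$$

In the first sum, indices in $S$ contribute at most $s$ and exceptional indices at most $2\eta H(\nu)$. Lemma A.1(a), applied conditionally on $(S,\omega)$, bounds the rest by $C_\eta\mathbb E\sum_jq_j\le C_\eta s$.

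For $j\in S$,

$$\log(1/t_j)\le\log(\kappa/\eta)+\big(D_j-(1-\eta)\hat D_j\big)_+ .$$

Lemma A.1(b) therefore bounds the second sum by $2\eta H(\nu)+C_\eta s\log(2\kappa)$. ∎

Next, fix $0<\zeta\le1/2$. Supplement the data $\mathcal D$ by fresh data $\mathcal D'$ with $\lceil\zeta n_k\rceil$ observations of task $k$. Put $m_k=n_k+\lceil\zeta n_k\rceil$, and let $\ell_k^0$ be the loss of the zero estimator.

**Lemma A.4.** *Suppose $\min_kn_k\ge\zeta^{-2}$. Let $(Z,B)$ be finitely valued, with the data generated from $B$, and write $H=H(Z)$. Assume that, for some $\rho\ge0$,*

$$\sum_km_k\,\mathbb E\log(1+\|\beta_k\|_k^2)\le2H,\qquad H(Z\mid\mathcal D,\mathcal D')\le4\zeta^2H+\rho .$$

*Then every estimator based on $\mathcal D$ satisfies*

$$\mathbb E\sum_k\min(\ell_k,\ell_k^0)\ge(2-18\zeta)H-C_\zeta(\rho+K).$$

*Proof.* Put $\eta=\zeta^2$. Consider $n$ observations of one task, with law $P_\beta$, and two vectors $b_0,b_1$. Define a mixture $Q$ as follows. Draw $\mathbb X$ from its law, $b$ uniformly from $\{b_0,b_1\}$, and an integer $i\ge0$ with probability $(1-e^{-\eta})e^{-\eta i}$. Then draw $y\sim\mathcal N(\mathbb Xb,e^{2i/n}I)$.

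The divergence from $P_\beta$ to component $(b,i)$ equals

$$i+\frac n2\big[e^{-2i/n}(1+\|\beta-b\|_\Sigma^2)-1\big].$$

It is at most $i$ when $i=\lceil\frac n2\log(1+\|\beta-b\|_\Sigma^2)\rceil$. Accounting for the mixture weight gives

$$\mathrm{KL}(P_\beta\|Q)\le(1+\eta)\frac n2\min_{b\in\{b_0,b_1\}}\log(1+\|\beta-b\|_\Sigma^2)+C_\eta .$$

Mutual information is at most the average divergence to any reference law. We use products of these mixtures over tasks. For $\mathcal D$, take $b_0=b_1=0$. For $\mathcal D'$ given $\mathcal D$, take $b_0=0$ and $b_1=\hat\beta_k$. Writing $\bar\ell=\sum_k\min(\ell_k,\ell_k^0)$, we obtain

$$I(B;\mathcal D)\le\frac{1+\eta}{1+\zeta}H+C_\zeta K\le(1-\zeta+2\zeta^2)H+C_\zeta K,$$

$$I(B;\mathcal D'\mid\mathcal D)\le\frac{(1+\eta)(\zeta+\eta)}2\,\mathbb E\bar\ell+C_\zeta K\le\frac\zeta2\,\mathbb E\bar\ell+3\zeta^2H+C_\zeta K.$$

The last step uses $\mathbb E\bar\ell\le2H$. By data processing, the left sides sum to at least $I(Z;\mathcal D,\mathcal D')\ge(1-4\zeta^2)H-\rho$. Rearranging proves the claim. For a randomized estimator, condition on its random seed. ∎

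**Proof of Theorem 2.** Take $\zeta=\varepsilon/18$ and draw $Z\sim\mu$. Construct $\beta_k$ by Lemma A.3, with $m=m_k$, $\eta=\zeta^2$, $\nu=\mu(\cdot\mid Z_{<k})$ and independent signs. Then $m_k\log(1+\|\beta_k\|_k^2)\le2\iota_k(Z)$. By the chain rule,

$$H(Z\mid\mathcal D,\mathcal D')\le\sum_kH(Z_k\mid Z_{<k},\mathcal D_k,\mathcal D'_k)\le4\zeta^2H(\mu)+C_\varepsilon\Omega .$$

So Lemma A.4 applies. Since $\ell_k^0\le2\iota_k$, we have $(2\iota_k-\ell_k)_+\le2\iota_k-\min(\ell_k,\ell_k^0)$. Sum over $k$, take expectations, and use $\mathbb E\sum_k\iota_k=H(\mu)$. ∎

### A.3 Proofs of Theorems 3 and 4 and Corollary 1

**Lemma A.5.** *The functions $L_\pi$ and $L_{\rm ctr}$ are hereditary codes.*

*Proof.* A pattern has at most $2^{Ks}$ subpatterns. Hence $\sum_{T\supseteq U}\pi\{Z\supseteq T\}\le2^{Ks}\pi\{Z\supseteq U\}$, which proves (1) for $L_\pi$.

For $L_{\rm ctr}$, let $T\supseteq U$ have optimal center $A$, and put $A_0=A\cap\bigcup_kU_k$. Using $A_0$ as a center for $U$ gives

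$$L_{\rm ctr}(T)-L_{\rm ctr}(U)\ge\log(p/s)\Big(|A\setminus A_0|+\sum_k|T_k\setminus(U_k\cup A)|\Big).$$

Given $U$, the pattern $T$ is determined by $A_0$, the $K+1$ sets on the right, and the sets $T_k\cap A$. There are at most $2^{Ks}$ choices for $A_0$. Given $A$, there are at most $2^{Ks}$ choices for the intersections. Since $\sum_{E\subseteq[p]}(s/p)^{|E|}\le e^s$,

$$\sum_{T\supseteq U}e^{L_{\rm ctr}(U)-L_{\rm ctr}(T)}\le4^{Ks}e^{(K+1)s}\le e^{4Ks}.\qquad∎$$

**Proof of Theorem 3.** Let $\pi$ be uniform on $\mathcal F$. Apply Theorem 1 with $L_\pi$ and with $T\in\mathcal F$ containing the true supports. Apply Theorem 2 with $\mu=\pi$. Rescaling $\varepsilon$ gives the first claim.

For the second, fix a pattern with $s$ features in every task. Put independent Gaussian priors on its coefficients and let their variances tend to infinity. Anderson's lemma and Fatou's lemma bound the limiting Bayes risk below by the risk of least squares on that pattern. By (A.3) and $\log(1+x)\ge x/(1+x)$, task $k$ contributes at least $n_ks/(n_k+1)\ge s/2$. ∎

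**Proof of Theorem 4.** Let $N$ be the sum in (3). Both claims are trivial if $N=0$. Otherwise put $\mu(Z)=N^{-1}e^{-r(Z)/(2-\varepsilon)}$. If $r$ is the risk function of an estimator, Theorem 2 gives

$$(2-\varepsilon)\big(H(\mu)-\log N\big)=\mathbb E_\mu r(Z)\ge(2-\varepsilon)H(\mu)-C_\varepsilon\Omega .$$

This proves (3). Conversely, (3) implies

$$2L_\mu(Z)\le-2\log\mu(Z)\le(1+\varepsilon)r(Z)+C_\varepsilon\Omega .$$

Apply Theorem 1 with $L=L_\mu$ and $T=Z$. ∎

**Proof of Corollary 1.** We have the identity

$$\sum_k\|z_k-\bar z\|_2^2=\frac1K\sum_l\sum_k|Z_k\setminus Z_l|.$$

Taking the best $Z_l$ as the center shows that $L_{\rm ctr}\le\Lambda_h$ on $\mathcal F_h$. Theorem 1 gives the upper bound.

For the lower bound, take $s$ disjoint blocks of size $\lfloor p/s\rfloor$. Let each task choose one feature from each block, with all tasks agreeing in the first $s-h$ blocks. Each remaining block contributes at most $K-1$ to Zbar. Hence $|\mathcal F_h|\ge\lfloor p/s\rfloor^{s+(K-1)h}$, so $\log|\mathcal F_h|\ge\Lambda_h-Ks\log2$. Apply Theorem 3. ∎

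### A.4 Proofs of Theorem 5 and Corollary 2

**Proof of Theorem 5.** Define a distribution on $\mathcal F$ by $\pi(Z_k\mid Z_{<k})=\exp\{(W_k-W_{k-1})/a_k\}$. Its surprises satisfy

$$\sum_ka_k\iota_k(Z)=W_a(\mathcal F)\qquad\text{for every }Z\in\mathcal F.$$

In particular, $W_a(\mathcal F)\le a_1H(\pi)\le a_1\log|\mathcal F|$. The lower bound follows from Theorem 2 with $\mu=\pi$, because

$$\sum_ka_k\ell_k\ge2W_a(\mathcal F)-a_1\sum_k(2\iota_k-\ell_k)_+ .$$

For the upper bound, put $d_m=a_m-a_{m+1}\ge0$, with $a_{K+1}=0$. Let $L_m$ be the inclusion code of the marginal of $\pi$ on the first $m$ tasks. Let $G_m$ be the corresponding criterion from Section A.1. Choose $\hat T$ to minimize $\sum_md_mG_m(T_{\le m})$, omitting terms with $d_m=0$, and fit least squares on it.

Inequality (A.4) holds for any random pattern, so it applies to each $\hat T_{\le m}$. Multiply these inequalities by $d_m$ and add. The map $T\mapsto T^\circ$ acts task by task, so optimality of $\hat T$ makes the weighted sum of the terms $J$ nonpositive. Comparing with a pattern $Z\in\mathcal F$ that contains the true supports gives

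$$\mathbb E\sum_ka_k\ell_k\le2(1+3\varepsilon)\sum_md_mL_m(Z_{\le m})+C_\varepsilon a_1\Omega .$$

Finally, $\sum_md_mL_m(Z_{\le m})\le\sum_md_m\sum_{k\le m}\iota_k(Z)=W_a(\mathcal F)$. Rescale $\varepsilon$. ∎

**Proof of Corollary 2.** The lower bound follows from $\log(1+x)\le x$. For the upper bound, we modify the preceding estimator separately in each task.

Let $\tilde\beta$ be the single-task best subset estimator, with support $\tilde T$, and put $\tilde e=\|\tilde\beta-\beta\|_\Sigma^2$. Then $\hat V(\tilde T)\le0$. Lemma A.1(c) and (d) with $\eta=1/2$, and the Cauchy–Schwarz inequality, give

$$\mathbb Ee^{c[V(T)+\Phi(T)-2\hat V(T)]}\le e^{Cs}$$

for each fixed $T$ and an absolute $c>0$. Summing over $T$ yields $\mathbb E(1+\tilde e)^{cn/2}\le e^{Cs\log(ep/s)}$. For $n\ge C_\varepsilon s\log(ep/s)$, it follows that

$$n\,\mathbb E[\tilde e\,\mathbf 1\{\tilde e>\varepsilon\}]\le n(1+\varepsilon)^{1-cn/2}e^{Cs\log(ep/s)}\le1 .$$

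Project $\hat\beta$, in the $\Sigma$ norm, onto the ball of radius $\sqrt\varepsilon$ around $\tilde\beta$. This step uses $\Sigma$ and $\sigma$, which are fixed in the minimax problem. Let $\check e$ be the resulting squared error.

If $\tilde e\le\varepsilon$, the ball contains $\beta$. Then $\check e\le\min\{4\varepsilon,\|\hat\beta-\beta\|_\Sigma^2\}$, so $n\check e\le(1+4\varepsilon)\ell_k$. Otherwise $\check e\le4\tilde e$. Hence $n\,\mathbb E\check e\le(1+4\varepsilon)\mathbb E\ell_k+4$. Multiply by $a_k$, sum over tasks, and rescale $\varepsilon$. ∎

### A.5 Proof of Theorem 6

We adapt Lemma A.3 to read the pattern one feature at a time across all tasks. Take $\zeta=\varepsilon/18$, $\eta=\zeta^2$ and $m_k$ as in Section A.2. Let $Z$ be uniform on $\mathcal F$, and write

$$H=\log|\mathcal F|,\qquad A_j=\{k:j\in Z_k\},\qquad q_j=\mathbb P(A_j\ne\emptyset\mid A_1,\dots,A_{j-1}).$$

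For $\beta_{k,j}=\theta_jz_{k,j}$, put

$$\tau_{k,j}=\sigma_k^2+\sum_{i\ge j}\beta_{k,i}^2,\qquad D_{k,j}=\frac{m_k}2\log\frac{\tau_{k,j}}{\tau_{k,j+1}} .$$

Choose $\theta_p,\dots,\theta_1\ge0$ in this order. If $A_j=\emptyset$, set $\theta_j=0$. Otherwise choose $\theta_j$ so that $\sum_{k\in A_j}D_{k,j}=-\log q_j$, which is possible by continuity. Telescoping gives

$$\sum_k\frac{m_k}2\log\big(1+\|\beta_k\|_2^2/\sigma_k^2\big)=\sum_{k,j}D_{k,j}\le H .$$

Since $\Sigma^{(k)}=I$, the number $D_{k,j}$ is the quantity $D$ of Lemma A.1 for adding $j$ to $Z_k\cap[j-1]$. Let $\hat D_{k,j}$ be its empirical version. By Lemma A.1(a), there is $c=c(\eta)\ge1$ with $\mathbb E[e^{(1-\eta)\hat D_{k,j}}\mid Z]\le c$ whenever $k\notin A_j$.

Predict $A_j$ with probabilities proportional to $t_j(\emptyset)=1$ and

$$t_j(A)=(cK)^{-|A|}\min\Big\{1,\ q_j\exp\Big((1-\eta)\sum_{k\in A}\hat D_{k,j}\Big)\Big\},\qquad A\ne\emptyset .$$

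These weights depend only on the data and on $A_1,\dots,A_{j-1}$.

The normalizer is always at most $(1+1/K)^K\le e$, and at most $Ks$ indices have $A_j\ne\emptyset$. When $A_j=\emptyset$, independence across tasks gives $\mathbb E[\sum_{A\ne\emptyset}t_j(A)\mid Z]\le2q_j$. Since $\mathbb E\sum_jq_j\le Ks$, the log normalizers have total expectation at most $3Ks$. Moreover,

$$-\log t_j(A_j)\le|A_j|\log(cK)+\sum_{k\in A_j}\big(D_{k,j}-(1-\eta)\hat D_{k,j}\big)_+ .$$

The cross-entropy bound and Lemma A.1(b) now give

$$H(Z\mid\mathcal D,\mathcal D')\le2\eta H+C_\eta Ks\log(2K).$$

Lemma A.4, applied after rescaling each task by $\sigma_k$, completes the proof. ∎
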